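# When Should Attention Heads Specialize? Exact Risk and a Context-Length Transition in Compositional In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On compositional in-context learning (ICL) tasks, training can assign each latent component to its own attention head. We ask whether dividing the components among the heads is still the best strategy when there are fewer heads than components. We consider $K$ components with $M$ patterns each, $H<K$ softmax heads with weights of arbitrary size, and $L=M^\lambda$ demonstrations. We determine the optimal risk of specialized models to order $M/L$ for every $\lambda>1$ with $2\lambda\notin\mathbb Z$, and find a transition at $L=M^{3/2}$. Below it, specialization is optimal if and only if $H$ divides $K$, and the optimal risk is then asymptotic to $\frac{K^2-H^2}{H}\cdot\frac ML$. Above it, specialization is strictly suboptimal whenever $H\ge2$ and $K\ge2H\lfloor\lambda\rfloor$, and it can lose a factor greater than $2.6$. For one head and two components, the optimal risk changes from $3M/L$ to $8M/L$. The transition is caused by rare demonstrations that agree with the query in two components at once.

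## 1 Introduction

In in-context learning, a Transformer answers a query using examples in its prompt (Garg et al., 2022). Many tasks are compositional: an input has several attributes, and each is translated by a separate rule. The model must then perform several retrievals from one prompt.

Anonymous (2026) gives a tractable model of such tasks. With two components and two heads, stochastic gradient descent amplifies a weak initial asymmetry until each head retrieves one component. A context of length about $M$, up to logarithms, then suffices. That work also suggests, heuristically, that specialization is what avoids a context of length $M^2$.

When every component has its own head, the retrievals do not compete. When heads are scarce, the model has a choice. It can divide the components among the heads, or it can read each component from a combination of heads. This leads to our question: *When there are fewer heads than components, is complementary specialization the optimal way to use them?*

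The closest results concern multi-task linear regression. Chen et al. (2024) characterize the optimal single head. When heads and tasks are equally many, they prove that task allocation is optimal up to a constant factor within an equiangular class of weights. He et al. (2025) observe experimentally that a limited number of heads can share tasks in superposition. These results do not decide our question, which requires sharp constants and a lower bound without symmetry assumptions.

### 1.1 Our Contributions

Table 1 places our results next to the closest work.

- **The exact risk of specialization.** We compute the limit of $L/M$ times the best specialized risk. For one head this is the unrestricted optimum.
- **Optimality in short contexts.** We prove a lower bound that permits arbitrary, signed and unbounded weights. For $L\ll M^{3/2}$, specialization attains it when $H$ divides $K$. In every other case, letting two heads share a component is strictly better than specializing.
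- **Suboptimality in long contexts.** For $L\gg M^{3/2}$, an overloaded head pays for attention spread over irrelevant examples. Other heads can cancel this noise, but only if the model gives up specialization.

Table 1: Comparison with the closest analyses.

| Work | Task | Heads | Result on specialization |
|---|---|---|---|
| Anonymous (2026) | Compositional | $H=K=2$ | Reached by SGD |
| Chen et al. (2024) | Regression | $H=K$ | Constant-factor optimal among equiangular weights |
| He et al. (2025) | Regression | Limited | Superposition observed experimentally |
| This paper | Compositional | $H<K$ | Exact constants, compared with all weights |

### 1.2 Other Related Works

**Head count and specialization.** Yu et al. (2025), Hsu & Xu (2026), and Rajaraman et al. (2026) prove head-count lower bounds for uniform approximation or exact computation. Adler (2025) studies interference in the key–query channel. Sagitova et al. (2026) and Catteau et al. (2026) study how specialization is learned in single-location models. In our setting every $H\ge1$ achieves vanishing risk, and the issue is the leading constant.

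**Superposition.** Elhage et al. (2022) study networks that store more features than they have dimensions. The rank step of our lower bound is a form of the Welch (1974) bound, and resembles the capacity accounting of Scherlis et al. (2022). The additional work here is to control softmax normalization and cancellation between arbitrarily large weights.

**Subtracting heads.** Heads with values of opposite signs appear in Cui et al. (2025), He et al. (2025), and the Differential Transformer (Ye et al., 2025). Our long-context construction uses their idea.

## 2 Problem Formulation

A prompt contains examples $(x_\ell,y_\ell)_{\ell\in[L]}$ and a query $x_q$, whose output $y_q$ is to be predicted.

**Multi-head attention model.** The parameters are $\Psi=(W_h,V_h)_{h\in[H]}$, and

$$F(\Psi)=\sum_{h=1}^H V_h\sum_{\ell=1}^L\sigma_h(\ell)\begin{bmatrix}x_\ell\\y_\ell\end{bmatrix},\qquad \sigma_h(\ell)=\frac{\exp(x_\ell^\top W_hx_q)}{\sum_{r=1}^L\exp(x_r^\top W_hx_q)}.\tag{1}$$

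As in the analysis of Anonymous (2026), the scores depend only on the inputs. We place no other restriction on $W_h$ or $V_h$.

**ICL risk.** With $\gamma$ the norm of a pattern, the risk is

$$R(\Psi)=\gamma^{-2}\,\mathbb E\|F(\Psi)-y_q\|^2.$$

The expectation is over the task, the context and the query.

## 3 Theoretical Results

### 3.1 Main Results and Insights

**(I1) A missing head has two costs.** An example retrieved for one component also carries irrelevant labels for the others. In addition, the $K$ match counts fluctuate, while only $H$ softmax denominators are available to normalize them. For a balanced specialized model, these costs are $K(K-H)/H$ and $K-H$ in units of $M/L$. For $K\ge2H$ and subquadratic contexts, no model improves on their sum.

**(I2) A rare, highly relevant example is harmful.** Scores in (1) are additive across components. A head that strongly favors a match in either of two components favors a double match far more. A double match appears with probability of order $L/M^2$, captures the head, and makes its output overshoot. This cost overtakes $M/L$ at $L=M^{3/2}$.

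**(I3) Long contexts reward cooperation.** Past the transition, an overloaded head must weaken its scores. Most of its attention then falls on examples that match nothing. This noise is common to the heads, so they can remove it by subtraction.

### 3.2 Data Model and Parameterization

**Data and tasks.** The input patterns $\mu_{k,i}$, for $k\in[K]$ and $i\in[M]$, are pairwise orthogonal with norm $\gamma$. The same holds for the output patterns $\nu_{k,i}$. A task consists of $K$ independent uniform permutations $g_1,\dots,g_K$ of $[M]$. For $\ell\in[L]\cup\{q\}$,

$$x_\ell=\sum_{k=1}^K\mu_{k,a_{\ell k}}+z_\ell,\qquad y_\ell=\sum_{k=1}^K\nu_{k,g_k(a_{\ell k})}.$$

The indices $a_{\ell k}$ are i.i.d. uniform on $[M]$. The perturbations $z_\ell$ are i.i.d. and orthogonal to all input patterns, with an otherwise arbitrary law. Indices, perturbations and task are independent. For $K=2$ this contains the data model of Anonymous (2026).

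**Specialization.** A model is *specialized* if there is a partition $B_1,\dots,B_H$ of $[K]$, with empty blocks allowed, such that

$$\operatorname{range}(V_h)\subseteq\operatorname{span}\{\nu_{k,i}:k\in B_h,\ i\in[M]\}.$$

Thus each output component is supplied by one head. The specialized models we construct also use only the components in $B_h$ in the scores of head $h$. Adding that requirement would therefore change none of the results.

**Scaling.** Fix $K$, $H$, and $\lambda>1$ with $2\lambda\notin\mathbb Z$. Let $M\to\infty$, with $L=\lfloor M^\lambda\rfloor$ and $\rho=L/M$. Write $R^*$ for the infimum of the risk over all models, and $R^{\rm sp}$ for the infimum over specialized models.

### 3.3 Formal Theoretical Results

Define the cost of a block of $m$ components by

$$c_m(\lambda)=\begin{cases}0,&m<\lambda,\\[2pt] m^2-1,&m>\lambda,\ \lambda<3/2,\\[2pt] \displaystyle m\,\min_{s>0}\sum_{0\le i<2\lambda}\binom mi s^{i-1},&m>\lambda>3/2.\end{cases}\tag{2}$$

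**Theorem 1 (Exact risk of specialization).** *For all $K,H\ge1$,*

$$\lim_{M\to\infty}\rho R^{\rm sp}=C^{\rm sp}:=\min_{m_1+\dots+m_H=K}\ \sum_{h=1}^Hc_{m_h}(\lambda).$$

**Remark 1.** For $H=1$ we have $R^*=R^{\rm sp}$. On the two-component task, the optimal single-head risk is therefore asymptotic to $3M/L$ for $1<\lambda<3/2$, and to $8M/L$ for $3/2<\lambda<2$. So one head does not need $M^2$ demonstrations. The first optimum is attained with value coefficient $2$, whereas Anonymous (2026) caps the coefficients at $1$.

The next result applies to all models.

**Proposition 1 (Lower bound for arbitrary heads).** *Let $1<\lambda<2$ and $H<K$. Then $\liminf\rho R^*\ge K(K-H)/H$. If $K\ge2H$, then*

$$\liminf\rho R^*\ge\frac{K^2-H^2}{H}.$$

*Both bounds remain valid if the scores in (1) are replaced by arbitrary measurable functions of $(x_\ell,x_q)$.*

**Theorem 2 (Short contexts).** *Let $1<\lambda<3/2$ and $H<K$.*

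(i) *If $H$ divides $K$, then $\lim\rho R^*=C^{\rm sp}=(K^2-H^2)/H$.*

(ii) *Otherwise, $\limsup\rho R^*\le C^{\rm sp}-1/8$.*

**Theorem 3 (Long contexts).** *Let $\lambda>3/2$ and $2\le H\le K$.*

(i) *We have $\limsup\rho R^*\le (K^2+H^2/4)/(H-1)$. The term $H^2/4$ can be omitted if $H$ divides $K$.*

(ii) *If $K\ge2H\lfloor\lambda\rfloor$, then $\limsup\rho R^*<C^{\rm sp}$.*

**Remark 2.** For $K\ge2H\ge4$ and $1<\lambda<2$, the theorems give a complete answer: $R^{\rm sp}/R^*\to1$ if and only if $\lambda<3/2$ and $H$ divides $K$.

**Remark 3 (Size of the gap).** Substituting $s=y/m$ in (2) shows that, for $\lambda>3/2$,

$$\lim_{m\to\infty}\frac{c_m(\lambda)}{m^2}=\kappa(\lambda):=\min_{y>0}\sum_{0\le i<2\lambda}\frac{y^{i-1}}{i!}.$$

Hence $C^{\rm sp}\sim\kappa(\lambda)K^2/H$ as $K\to\infty$. By Theorem 3(i), specialization then loses a factor of at least $(1-1/H)\kappa(\lambda)-o(1)$. The constant $\kappa$ is about $2.66$ for $3/2<\lambda<2$, and increases to $e$ as $\lambda\to\infty$.

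**Remark 4.** The two failures have different forms. In Theorem 2(ii), two heads attend to a common component. In Theorem 3, the heads attend to disjoint blocks, but each also writes with a negative coefficient to other blocks.

## 4 Numerical Examples

Table 2 evaluates the formulas and constructions above. It contains no simulation results.

Table 2: Asymptotic risk in units of $M/L$. Intervals give proved lower and upper bounds.

| $(K,H)$ | Specialized, $\lambda<3/2$ | Optimal, $\lambda<3/2$ | Specialized, $3/2<\lambda<2$ | Optimal, $3/2<\lambda<2$ |
|---|---|---|---|---|
| $(2,1)$ | 3 | 3 | 8 | 8 |
| $(3,2)$ | 3 | $[1.5,\,2.87]$ | 8 | $[1.5,\,8]$ |
| $(8,4)$ | 12 | 12 | 32 | $[12,\,21.34]$ |
| $(30,10)$ | 80 | 80 | 202.5 | $[80,\,100]$ |

## 5 Conclusion

Whether scarce heads should specialize depends on divisibility and on context length, with a transition at $L=M^{3/2}$. Our results concern the population optimum of one attention layer with a linear readout. They do not show that training finds it. We have not determined the exact unrestricted constant when specialization fails, nor fully classified long contexts with $K<2H\lfloor\lambda\rfloor$.

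## A Appendix

### A.1 Proof summary

Averaging over tasks reduces each value matrix to $K$ scalars (A.2). Two constructions give the upper bounds (A.3). For Proposition 1, we show that irrelevant labels cannot be cancelled, and then apply two dimension counts (A.4). For one head in a long context, we combine a variance inequality with the product form of the attention weights (A.5). Section A.6 assembles the theorems.

### A.2 Setup and notation

Constants may depend on $K,H,\lambda$. "With high probability" means with probability tending to one. The symbols $o_P(1)$ and $O_P(1)$ denote convergence to zero and boundedness in probability.

Let $\mathbf e_i$ be the standard basis of $\mathbb R^M$ and let $\Pi=I-\mathbf 1\mathbf 1^\top/M$. For real coefficients $\alpha_{hk}$, put

$$\pi_{hk}=\sum_\ell\sigma_h(\ell)\,\mathbf e_{a_{\ell k}},\qquad \mathcal E_k=\Big\|\Pi\Big(\sum_h\alpha_{hk}\pi_{hk}-\mathbf e_{a_{qk}}\Big)\Big\|^2,\qquad \mathcal E=\sum_k\mathcal E_k.$$

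**Lemma 1 (Reduction to scalar values).** *Every model has deterministic coefficients $\alpha_{hk}$ with $R\ge\mathbb E\mathcal E$. For a specialized model, $\alpha_{hk}=0$ when $k\notin B_h$.*

*Conversely, for any $\alpha_{hk}\in\mathbb R$ and $r_{hk}>0$, there is a model with $R=\mathbb E\mathcal E$ and*

$$\sigma_h(\ell)\propto\prod_{k:\,a_{\ell k}=a_{qk}}r_{hk}.$$

*It can be taken to be specialized if, for each $k$, only one $\alpha_{hk}$ is nonzero.*

*Proof.* Project the prediction onto the output patterns and use them as coordinates. In block $k$, undo the permutation matrix $\Gamma_k$ of $g_k$, so that the target becomes $\mathbf e_{a_{qk}}$. Now average over the task with the inputs fixed. The attention weights do not depend on the task.

For any matrix $A$, the average $\mathbb E[\Gamma_k^\top A\Gamma_k]$ has the form $\alpha I+\beta\mathbf 1\mathbf 1^\top$. For any vector $v$ independent of $\Gamma_k$, the average $\mathbb E[\Gamma_k^\top v]$ is a multiple of $\mathbf 1$. The averaged prediction is therefore $\sum_h\alpha_{hk}\pi_{hk}$ plus a multiple of $\mathbf 1$. Here $\alpha_{hk}$ comes from the block of $V_h$ that maps output component $k$ to itself. Jensen's inequality and projection by $\Pi$ prove the first claim.

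For the converse, take $W_h=\gamma^{-4}\sum_{k,i}(\log r_{hk})\mu_{k,i}\mu_{k,i}^\top$. Let $V_h$ ignore $x_\ell$ and act as $\alpha_{hk}\Pi$ on output block $k$. For each $k$, add $\mathbf 1\mathbf 1^\top/M$ to that block in one designated head. □

**Conventions.** We condition on the query and relabel the patterns so that its index is $\star$ in every component. Token $\ell$ *matches in $k$* if $a_{\ell k}=\star$. Write $\sigma_h(\ell)=w_h(\ell)/Z_h$, where $w_h(\ell)>0$ is a fixed function of token $\ell$ and $Z_h=\sum_\ell w_h(\ell)$.

Let $\mathcal C_j$ be the set of tokens that match in $j$ and in no other component, and let $N_j=|\mathcal C_j|$. The vector $\xi$ with entries $\xi_j=(N_j-\rho)/\sqrt\rho$ converges to a standard Gaussian vector and has bounded fourth moments. The probability that some token matches twice is $O(L/M^2)$.

For lower bounds, we choose a query at which $\mathbb E[\mathcal E\mid x_q]$ is at most its average. We pass to a subsequence attaining $\liminf\rho\,\mathbb E\mathcal E$, which we may assume finite. Thus

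$$\mathbb E\mathcal E=O(1/\rho).\tag{3}$$

### A.3 Two constructions

**Lemma 2 (Hard attention).** *Let $\lambda<3/2$. Fix probability vectors $\omega_1,\dots,\omega_H$ on $[K]$ and coefficients $\alpha_{hk}$. Set*

$$T_{kj}=\sum_h\alpha_{hk}\omega_{hj},\qquad S_{kj}=\sum_h\alpha_{hk}\omega_{hk}\omega_{hj}.$$

*If $T_{kk}=1$ for all $k$, then the model with $r_{hk}=1+M^3\omega_{hk}$ satisfies*

$$\limsup\rho R\le\Phi:=\sum_{k\ne j}T_{kj}^2+\|I-S\|_F^2.$$

*Proof.* Consider the event that no token matches twice and all $N_j\in[\rho/2,2\rho]$. Its complement has probability $O(L/M^2)+e^{-\Omega(\rho)}=o(1/\rho)$, because $\lambda<3/2$. Since $\mathcal E$ is bounded, the complement is negligible.

On this event, $\sigma_h$ is within $O(M^{-2})$ in $\ell_1$ of the distribution that gives weight $\omega_{hj}/\langle\omega_h,N\rangle$ to each token of $\mathcal C_j$. Such a token therefore enters output $k$ with coefficient

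$$t_{kj}=\sum_h\frac{\alpha_{hk}\omega_{hj}}{\langle\omega_h,N\rangle}.$$

We bound $\mathcal E_k$ by dropping $\Pi$.

Given the sets $\mathcal C_j$, the $k$-th indices of the tokens outside $\mathcal C_k$ are independent and uniform on $[M]\setminus\{\star\}$. The coordinates other than $\star$ thus contribute $\sum_{j\ne k}N_jt_{kj}^2+O(1/M)$ in conditional expectation. After multiplication by $\rho$, the mean of this quantity tends to $\sum_{j\ne k}T_{kj}^2$.

The error in coordinate $\star$ is $N_kt_{kk}-1$. This is a smooth function of $N/\rho$. It vanishes at $\mathbf 1$, where its gradient is row $k$ of $I-S$. Taylor's theorem and the moments of $\xi$ give the second term of $\Phi$. □

**Lemma 3 (Soft attention).** *Fix $u_{hk}\ge0$ and $\beta_k=(\beta_{hk})_h$ with $\sum_h\beta_{hk}u_{hk}=1$ for every $k$. Set*

$$G_{hh'}=\sum_{S\subseteq[K],\ |S|<2\lambda}\ \prod_{j\in S}u_{hj}u_{h'j}.$$

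*The model with $r_{hk}=1+u_{hk}\sqrt M$ and $\alpha_{hk}=\beta_{hk}(\sqrt M+u_{hk})$ satisfies*

$$\limsup\rho R\le\sum_k\beta_k^\top G\beta_k.$$

*Proof.* Normalize $w_h$ to have mean one, and let $\bar\pi_{hk}=\mathbb E[w_h\mathbf e_{a_k}]$. Then

$$\bar\pi_{hk}=\frac{\mathbf 1+u_{hk}\sqrt M\,\mathbf e_\star}{M+u_{hk}\sqrt M},\qquad \sum_h\alpha_{hk}\Pi\bar\pi_{hk}=\Pi\mathbf e_\star,\qquad \|\bar\pi_{hk}\|=O(M^{-1/2}).$$

Let $n=\lceil2\lambda\rceil$. We always have $\mathcal E=O(M)$. Prompts containing a token with at least $n$ matches therefore contribute $O(LM^{1-n})=o(1/\rho)$.

Condition on there being no such token. The tokens remain i.i.d., with expectation denoted by $\widetilde{\mathbb E}$. Put $\tilde\pi_{hk}=\widetilde{\mathbb E}[w_h\mathbf e_{a_k}]/\widetilde{\mathbb E}w_h$. The discarded part of $\mathbb Ew_h$ is $O(M^{-n/2})=o(1/L)$. Hence $\|\tilde\pi_{hk}-\bar\pi_{hk}\|=o(1/L)$, and the resulting bias has norm $o(\sqrt M/L)$, which is negligible.

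We have $\pi_{hk}-\tilde\pi_{hk}=(L/Z_h)\eta_{hk}$, where

$$\eta_{hk}=\frac1L\sum_\ell w_h(\ell)(\mathbf e_{a_{\ell k}}-\tilde\pi_{hk}).$$

The summands are independent and centered. Splitting according to the set of matched components gives

$$L\,\widetilde{\mathbb E}\langle\eta_{hk},\eta_{h'k}\rangle=(1+o(1))\,\widetilde{\mathbb E}[w_hw_{h'}]\longrightarrow G_{hh'}.\tag{4}$$

The weights now have bounded variance and are $O(M^{(n-1)/2})=O(LM^{-\delta})$ for some $\delta>0$. For fixed small $\varepsilon>0$, Bernstein's inequality gives $|Z_h/L-1|\le\varepsilon$ outside an event of probability $e^{-\Omega(M^\delta)}$, which is negligible. Replacing $L/Z_h$ by $1$ then changes the error vector by $O(\varepsilon\rho^{-1/2})$ in $L^2$. The claim follows from (4) and $\alpha_{hk}/\sqrt M\to\beta_{hk}$, on letting $\varepsilon\to0$. □

### A.4 Proof of Proposition 1

Here $1<\lambda<2$, so $\rho\to\infty$ and $\rho=o(M)$. The functions $w_h$ are arbitrary. Write $w(\ell)=(w_h(\ell))_h\in\mathbb R^H$, and define

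$$t_k(\ell)=\sum_h\alpha_{hk}\sigma_h(\ell),\qquad b_k=\frac{1-\sum_h\alpha_{hk}}M.$$

The number $b_k$ is deterministic, and

$$\mathcal E_k=\Big\|\sum_\ell t_k(\ell)\mathbf e_{a_{\ell k}}+b_k\mathbf 1-\mathbf e_\star\Big\|^2.\tag{5}$$

**Lemma 4 (No cancellation).** *Fix $k$. Mark each token by a common rule that depends on that token and on its own independent randomness. Suppose that the mark is independent of $a_{\ell k}$ and that the expected number of marked tokens is $o(M)$. Let $I$ be the set of marked tokens with $a_{\ell k}\ne\star$. Then*

$$\mathcal E_k\ge(1-o_P(1))\sum_{\ell\in I}t_k(\ell)^2.$$

*Proof.* The *leverage* of $u_i$ in a finite family of vectors in $\mathbb R^d$ is the least $c\ge0$ such that $\langle v,u_i\rangle^2\le c\sum_j\langle v,u_j\rangle^2$ for all $v$. Leverages are the diagonal entries of a projection of rank at most $d$, so they sum to at most $d$. Deleting other vectors cannot decrease a leverage.

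Condition on $I$ and on all tokens outside $I$. The tokens in $I$ are then i.i.d., and their indices $a_{\ell k}$ are uniform on $[M]\setminus\{\star\}$. For $i\ne\star$, let

$$U_i=\Big(\sum_{\ell\notin I:\,a_{\ell k}=i}w(\ell),\ 1\Big)\in\mathbb R^{H+1}.$$

Let $\delta_1$ be the sum over $\ell\in I$ of the leverage of $U_{a_{\ell k}}$ in the family $(U_i)_{i\ne\star}$. Its conditional mean is at most $|I|(H+1)/(M-1)$.

Let $\delta_2$ be the sum, over ordered pairs $\ell\ne\ell'$ in $I$ with $a_{\ell k}=a_{\ell'k}$, of the leverage of $w(\ell)$ in the family $(w(r))_{r\in I}$. Bound each term by the leverage after deleting token $\ell'$. That leverage and $a_{\ell k}$ are jointly independent of $a_{\ell'k}$. Summing first over $\ell$ shows that $\delta_2$ has conditional mean at most $|I|H/(M-1)$. Hence $\delta_1,\delta_2=o_P(1)$.

On the coordinates other than $\star$, the vector in (5) is $y+u$, where

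$$y=\sum_{\ell\in I}t_k(\ell)\mathbf e_{a_{\ell k}},\qquad u_i=\langle(v,b_k),U_i\rangle,\qquad v=(\alpha_{hk}/Z_h)_h.$$

Also $t_k(\ell)=\langle v,w(\ell)\rangle$. The leverage inequalities hold for all vectors, including this random $v$. Using $2ab\ge-a^2-b^2$ on pairs with equal indices, we get

$$\|y\|^2\ge(1-\delta_2)\sum_{\ell\in I}t_k(\ell)^2.$$

The restriction of $u$ to the support of $y$ has norm at most $\sqrt{\delta_1}\|u\|$. Therefore

$$\|y+u\|^2\ge\|y\|^2-2\sqrt{\delta_1}\|y\|\|u\|+\|u\|^2\ge(1-\delta_1)\|y\|^2.\qquad\square$$

**Step 1: the constants $b_k$ tend to zero.** Suppose that $|b_k|\ge2\delta$ along a subsequence, where $0<\delta\le1$. By (3), with high probability $\mathcal E_k\le\delta^2$. Every index $i\ne\star$ then satisfies $|\sum_{\ell:a_{\ell k}=i}t_k(\ell)|\ge\delta$.

At least $M/2-1$ of these indices occur at most $2\rho$ times. For each of them, Cauchy–Schwarz gives $\sum_{\ell:a_{\ell k}=i}\rho\,t_k(\ell)^2\ge\delta^2/2$. Consequently

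$$\sum_{\ell:\,a_{\ell k}\ne\star}\min\{\rho\,t_k(\ell)^2,1\}\ge\delta^2M/5.$$

Mark each token independently with probability $L^{-1/2}$. The expected number of marks is $\sqrt L=o(M)$. Given the prompt, the marked part of the last sum has mean at least $\delta^2M/(5\sqrt L)\to\infty$, and variance at most its mean. Lemma 4 gives $\rho\mathcal E_k\to\infty$ in probability, contradicting (3).

**Step 2: interference.** Define $f_j=\sum_{\ell\in\mathcal C_j}t_j(\ell)$ and

$$\Delta_j=\sqrt\rho\,(f_j+b_j-1),\qquad X_j=\rho\sum_{\ell\in\mathcal C_j}\sum_{k\ne j}t_k(\ell)^2,\qquad Y_j=\rho\sum_{\ell\in\mathcal C_j}t_j(\ell)^2.$$

For each $k$, apply Lemma 4 to the tokens that match in some component other than $k$. Its proof uses only the coordinates other than $\star$, so we may add the error in coordinate $\star$. With high probability no token matches twice, and hence

$$\rho\mathcal E\ge\|\Delta\|^2+(1-o_P(1))\sum_jX_j.\tag{6}$$

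In particular $\Delta_j,X_j=O_P(1)$. By Step 1, $f_j\to1$ in probability, so $Y_j\ge\rho f_j^2/N_j=1-o_P(1)$.

Let $P$ be the orthogonal projection of $\mathbb R^K$ onto the span of the $H$ vectors $(\alpha_{hk})_k$. This matrix is deterministic. Pass to a subsequence on which $P_{jj}\to P_j\in[0,1]$, so that $\sum_jP_j\le H$.

Each vector $(t_k(\ell))_k$ lies in the range of $P$, which gives $t_j(\ell)^2\le P_{jj}\sum_kt_k(\ell)^2$. Summing over $\mathcal C_j$ yields $Y_j\le P_{jj}(X_j+Y_j)$. It follows that

$$P_j>0,\qquad X_j\ge\frac1{P_j}-1-o_P(1),\qquad Y_j=O_P(1)\ \text{ if }P_j<1.\tag{7}$$

Let $J=\{j:P_j<1\}$ and $d=K-|J|$. Since $H<K$ and every $P_j$ is positive, we have $d<H$. Cauchy–Schwarz and $\sum_{j\in J}P_j\le H-d$ give

$$\sum_jX_j\ge\frac{(K-d)^2}{H-d}-(K-d)-o_P(1)=\frac{(K-d)(K-H)}{H-d}-o_P(1).\tag{8}$$

**Step 3: fluctuations of the counts.** Generate $\mathcal C_j$ as the first $N_j$ terms of an infinite i.i.d. sequence of tokens conditioned to match only in $j$. These sequences are independent of the counts. Put $n_0=\lfloor\rho-\rho^{2/3}\rfloor$. With high probability, $0\le N_j-n_0\le3\rho^{2/3}$ for all $j$.

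Let $A_{hj}$ be the sum of $w_h$ over the first $n_0$ terms of sequence $j$. The sum of $t_j$ over the same tokens is

$$f_j^0=\sum_hZ_h^{-1}\alpha_{hj}A_{hj}.$$

Thus $(f_j^0)_{j\in J}$ lies in the span of the $H$ vectors $(\alpha_{hj}A_{hj})_{j\in J}$, whatever the values of $Z_h$. Let $Q$ be the projection of $\mathbb R^J$ onto the orthogonal complement of that span. Then $Q$ is independent of $\xi$, and

$$Qf^0=0,\qquad \operatorname{tr}Q\ge K-d-H.$$

Given the unordered prompt, the first $n_0$ tokens form a uniform subset of $\mathcal C_j$. By the variance formula for sampling without replacement, $f_j^0-(n_0/N_j)f_j$ has conditional mean zero and conditional variance at most

$$\frac{N_j-n_0}{N_j}\cdot\frac{Y_j}{\rho}.$$

By (7), this difference is $o_P(\rho^{-1/2})$ for $j\in J$. Using $\rho/N_j=1-\xi_j/\sqrt\rho+O_P(1/\rho)$ and $b_j\to0$, we obtain

$$\frac{\rho^{3/2}}{n_0}f_j^0=\sqrt\rho\,(1-b_j)+\Delta_j-\xi_j+o_P(1),\qquad j\in J.$$

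Applying $Q$ gives $Q\Delta_J=Q\xi_J-v+o_P(1)$, where $v=\sqrt\rho\,Q(\mathbf 1-b)_J$. In particular $v=O_P(1)$.

Along a further subsequence, $(Q,v,\xi_J)$ converges in law. In the limit, $\xi_J$ is standard Gaussian and independent of $(Q,v)$. Hence the limit satisfies $\mathbb E\|Q\xi_J-v\|^2\ge\mathbb E\operatorname{tr}Q$. Since $\|\Delta\|\ge\|Q\Delta_J\|$, Fatou's lemma with (6) and (8) yields

$$\liminf\rho\,\mathbb E\mathcal E\ge\frac{K(K-H)}H+d\,\frac{(K-H)^2}{H(H-d)}+(K-H-d)_+.$$

This proves the first bound. If $K\ge2H$, the middle term is at least $d$. The right side is then at least $K(K-H)/H+K-H=(K^2-H^2)/H$. □

### A.5 One head in a long context

**Lemma 5.** *Consider one head and $m$ components, with $m>\lambda>3/2$. Suppose that its weight has the form $w=w_0(z)\prod_{k=1}^mw_k(a_k)$, where the factors are positive and $z$ is independent of the indices. Then $\liminf\rho\,\mathbb E\mathcal E\ge c_m(\lambda)$.*

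*Proof.* We drop the head index and assume (3).

**Step 1: a variance inequality.** Since $\|\Pi\pi_k\|\le\|\Pi\mathbf e_\star\|$, we have $|\alpha_k|\ge1-o(1)$. Put $p_k=1/\alpha_k$. The definition of $\mathcal E_k$ gives

$$\pi_k(\star)=p_k(1+o_P(1))+1/M,\qquad\max_{i\ne\star}\pi_k(i)=o_P(1).\tag{9}$$

Let $\pi'_k$ and $Z'$ be computed without token $1$. Since $\mathbb E\sigma(1)=1/L$, we have $\|\pi_k'-\pi_k\|_\infty=o_P(1)$. Hence there are $\varepsilon\to0$ and an event $\Omega$, depending only on tokens $2,\dots,L$ and of probability tending to one, on which

$$\pi_k'(i)\le p_k\mathbf 1\{i=\star\}+\varepsilon\quad\text{for all }k,i.$$

The projection inequality of Hájek (1968) states that $\operatorname{Var}f\ge\sum_\ell\operatorname{Var}\mathbb E[f\mid x_\ell]$ for a square-integrable function $f$ of independent variables $x_\ell$. Up to an additive constant, $\mathbb E[\pi_k(i)\mid x_1]$ equals

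$$D_i=\mathbb E\Big[\frac{w(1)}{w(1)+Z'}\big(\mathbf 1\{a_{1k}=i\}-\pi_k'(i)\big)\,\Big|\,x_1\Big].$$

This is nonnegative when $a_{1k}=i$ and nonpositive otherwise. Comparing two independent copies therefore gives

$$\operatorname{Var}D_i\ge(1-1/M)\,\mathbb E[D_i^2;\,a_{1k}=i].$$

Also $\mathbb E\mathcal E_k\ge\alpha_k^2\sum_i\operatorname{Var}\pi_k(i)$, because the entries of $\pi_k$ have a constant sum. With $\psi(t)=\mathbb E[\mathbf 1_\Omega\,t/(t+Z')]$, we conclude that

$$\mathbb E\mathcal E_k\ge(1-1/M)\,\frac{L}{p_k^2}\,\mathbb E\Big[\big(1-p_k\mathbf 1\{a_k=\star\}-\varepsilon\big)_+^2\,\psi(w)^2\Big].\tag{10}$$

**Step 2: the denominator concentrates.** Rescale $w$ so that $1$ is a median of $Z'$, and put $\phi=w/(1+w)$. Then $\psi(w)\ge(1/2-o(1))\phi$. By (3) and (10),

$$L\,\mathbb E[\phi^2;\,a_k\ne\star]=O(1/\rho)\quad\text{for every }k.\tag{11}$$

A token matches in all components with probability $M^{-m}=o(1/L)$. Thus $L\,\mathbb E\phi^2\to0$. It follows that $\max_\ell\phi(\ell)=o_P(1)$ and $\operatorname{Var}\sum_\ell\phi(\ell)\to0$. Hence

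$$Z'=(1+o_P(1))\big((L-1)\mathbb E\phi+o_P(1)\big).$$

The choice of median forces $L\,\mathbb E\phi\to1$. So $Z,Z'\to1$ in probability, and $\psi(w)\ge(1-o(1))\phi$ uniformly.

If $|p_k|\le1/2$, then (10) gives $L\,\mathbb E\phi^2=O(p_k^2/\rho)$. Since $\mathbb E\phi^2\ge(\mathbb E\phi)^2\sim L^{-2}$, we have $|p_k|=\Omega(M^{-1/2})$ in every case. By (9), $p_k>0$ for large $M$ and $\pi_k(\star)/p_k\to1$ in probability. Moreover, $\sum_{\ell:a_{\ell k}=\star}\phi(\ell)=(1+o_P(1))\pi_k(\star)$. Fatou's lemma yields

$$L\,\mathbb E[\phi;\,a_k=\star]\ge(1-o(1))p_k.\tag{12}$$

**Step 3: no component captures the head.** By (11) and Cauchy–Schwarz,

$$L\,\mathbb E[\phi;\text{ at least two matches}]\le LM^{-m}+O(M^{-1/2})\to0.$$

Summing (12) therefore gives $\sum_kp_k\le1+o(1)$.

Suppose that $p_k\to1$ along a subsequence. Then $p_j\to0$ for $j\ne k$, and (10) for $j$ gives $L\,\mathbb E\phi^2=o(1/\rho)$. But (12) and Cauchy–Schwarz give $L\,\mathbb E\phi^2\ge(1-o(1))/\rho$, a contradiction. So every $p_k$ stays bounded away from $1$, and (10) implies

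$$\Theta_k:=\frac{\rho L}{p_k^2}\,\mathbb E\phi^2=O(1).\tag{13}$$

Let $\mathbb E_S$ denote expectation for a token conditioned to match exactly on $S\subseteq[m]$. This event has probability $(1+o(1))M^{-|S|}$. By (13) and Cauchy–Schwarz, tokens with at least two matches contribute $O(p_k/\sqrt M)$ to (12). Hence

$$\mathbb E_{\{k\}}\phi\ge(1-o(1))\frac{p_k}\rho,\qquad\mathbb E_{\{k\}}\phi^2=O\Big(\frac{p_k^2}{\rho^2}\Big).\tag{14}$$

**Step 4: the product structure.** Under $\mathbb E_S$, we have

$$w=U_0\prod_{k\in S}w_k(\star)\prod_{k\notin S}U_k.$$

Here $U_0=w_0(z)$, and $U_k$ is $w_k$ evaluated at a uniform index other than $\star$. These variables are independent.

Put $\eta=1/\log M$ and $\Lambda=\eta^{-(m+1)}$. Choose $\tau_k>0$ with $\mathbb P(U_k>\tau_k)\le\eta\le\mathbb P(U_k\ge\tau_k)$, and let $U_k^*=\min\{U_k,\tau_k\}$. Then $U_k^*\le\mathbb EU_k^*/\eta$.

Let $w^*\le w$ be the product with each $U_k$ replaced by $U_k^*$. Set $A_S=\mathbb E_Sw^*$ and $r_k=w_k(\star)/\mathbb EU_k^*$. Under $\mathbb E_S$ we have $w^*\le\Lambda A_S$, so

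$$A_S=A_\emptyset\prod_{k\in S}r_k,\qquad\mathbb E_S\phi\ge\frac{A_S}{1+\Lambda A_S}.\tag{15}$$

Since $L\,\mathbb E\phi\to1$, taking $S=\emptyset$ gives $A_\emptyset\le(1+o(1))/L$.

The weights $w$ and $w^*$ differ with probability at most $(m+1)\eta$. Thus $\mathbb E_{\{k\}}\phi\le A_{\{k\}}+((m+1)\eta\,\mathbb E_{\{k\}}\phi^2)^{1/2}$. Together with (14), this gives

$$p_k\le(1+o(1))\rho A_{\{k\}}\le(1+o(1))\,r_k/M.\tag{16}$$

Put $s_k=r_k^2/M$. By (15), (16), and $\mathbb E_S\phi^2\ge(\mathbb E_S\phi)^2$,

$$\Theta_k\ge(1-o(1))\sum_{S\subseteq[m]}\frac{\prod_{j\in S}s_j}{s_k\,(1+\Lambda A_S)^2}.\tag{17}$$

**Step 5: double matches.** Let $S=\{j,k\}$ with $j\ne k$. If $\Lambda A_S\ge1$, then $\mathbb E_S\phi\ge1/(2\Lambda)$. This would give

$$\Theta_k=\Omega\big(L^2M^{-3}\Lambda^{-2}\big)\to\infty,$$

because $\lambda>3/2$, contradicting (13). So $\Lambda A_S<1$ for large $M$, and the term $S$ of (17) shows that $s_j=O(1)$.

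By (16), every $p_k$ now tends to zero. Hence (10) gives $\rho\,\mathbb E\mathcal E_k\ge(1-o(1))\Theta_k$. Also $A_S=O(M^{|S|/2}/L)$, so $\Lambda A_S\to0$ whenever $|S|<2\lambda$. Summing (17), we obtain

$$\rho\,\mathbb E\mathcal E\ge(1-o(1))\Big(\sum_k\frac1{s_k}\Big)\sum_{|S|<2\lambda}\prod_{j\in S}s_j.$$

Let $s$ be the geometric mean of the $s_k$. By the arithmetic–geometric mean inequality, the first sum is at least $m/s$, and the sets of size $i$ contribute at least $\binom mi s^i$ to the second. This proves the lemma. □

### A.6 Proofs of the main theorems

We apply Lemmas 2 and 3 to disjoint groups of heads and components. Each group uses only its own components in its scores and values, so the risks of the groups add.

**Proof of Theorem 1.** For the lower bound, pass to a subsequence on which the partition is fixed. By Lemma 1, a block of size $m$ is a one-head problem, with the other components absorbed into $z$. A bilinear score gives weights of the product form in Lemma 5.

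There is nothing to prove if $m<\lambda$. If $m>\lambda$ and $\lambda<3/2$, the proof of Proposition 1 with $(K,H)=(m,1)$ gives $m^2-1$. If $m>\lambda>3/2$, Lemma 5 gives $c_m(\lambda)$.

For the upper bound, we treat the same three cases.

- If $m<\lambda$, take $r_k=L^2$ and $\alpha_k=1$. Except with probability at most $e^{-L/M^m}$, some token matches the whole block. Tokens that do not match the whole block then receive total attention at most $1/L$. The risk is $o(1/\rho)$.
- If $m>\lambda$ and $\lambda<3/2$, use Lemma 2 with $\omega_k=1/m$ and $\alpha_k=m$. Then $\Phi=m(m-1)+(m-1)=m^2-1$.
- If $m>\lambda>3/2$, use Lemma 3 with $u_k=\sqrt s$ and $\beta_k=1/\sqrt s$, where $s$ attains the minimum in (2). □

**Proof of Theorem 2.** For $\lambda<3/2$, the sequence $c_m=(m^2-1)_+$ is convex, so a balanced partition is optimal. If $H$ divides $K$, then $K\ge2H$ and $C^{\rm sp}=(K^2-H^2)/H$. Proposition 1 proves (i).

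Otherwise, the balanced partition has two blocks of sizes $n\ge1$ and $n+1$, with combined cost $2n^2+2n-1$. Rearrange their components into two groups of size $n$ and one shared component. Put $\theta=1/\sqrt2$ and $D=n+\theta$, and apply Lemma 2 with the following choices.

- Each of the two heads has $\omega=1/D$ on its own group, $\theta/D$ on the shared component, and $0$ on the other group.
- An unshared component has coefficient $D$ in its own head and $-D/(2n+1)$ in the other.
- The shared component has coefficient $D/(2\theta)$ in both heads.

Then $T_{kk}=1$ for all $k$. The row of each unshared component contributes

$$\Big(n-1+\frac n{2n+1}\Big)+\Big(1-\frac2D+\frac{n+1/2}{D^2}\Big)$$

to $\Phi$. The row of the shared component contributes $n+(n^2+n/2)/D^2$. Adding the $2n+1$ rows gives

$$\Phi=(2n^2+2n-1)-\frac n{2n+1}+\frac{(3/2-\sqrt2)n+1/2}{D^2}.$$

Since $D^2\ge2\sqrt2\,n$, the last term is at most $(\sqrt2-1)/2$. The saving is at least $1/3-(\sqrt2-1)/2>1/8$, which proves (ii). □

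**Proof of Theorem 3.** For (i), take a balanced partition with block sizes $m_h$. In Lemma 3, put $u_{hk}=\sqrt{\varepsilon/m_h}$ for $k\in B_h$ and $u_{hk}=0$ otherwise. Then $G_{hh}=1+\varepsilon+O(\varepsilon^2)$, and $G_{hh'}=1$ for $h\ne h'$. For $k\in B_h$, choose

$$\beta_{hk}=\frac1{u_{hk}},\qquad\beta_{h'k}=-\frac1{(H-1)u_{hk}}\quad(h'\ne h).$$

These coefficients sum to zero, so $\beta_k^\top G\beta_k=m_hH/(H-1)+O(\varepsilon)$. Letting $\varepsilon\to0$ gives

$$\limsup\rho R^*\le\frac H{H-1}\sum_hm_h^2.$$

Finally, $\sum_hm_h^2\le K^2/H+H/4$, and the sum equals $K^2/H$ when $H$ divides $K$.

For (ii), take a partition attaining $C^{\rm sp}$, and call a block *overloaded* if its size exceeds $\lambda$. At least one block is overloaded, since $K>H\lfloor\lambda\rfloor$.

Suppose that two blocks, say $B_1$ and $B_2$, are overloaded. Keep their optimal attention parameters $s_1,s_2$ from Theorem 1, and apply Lemma 3 to the two heads together. Here $G_{12}=1$. For $k\in B_1$, change $\beta_{2k}$ from $0$ to $-1/(\sqrt{s_1}G_{22})$. The cost of this component falls from $G_{11}/s_1$ to $(G_{11}-1/G_{22})/s_1$, a strict improvement.

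Suppose instead that exactly one block is overloaded. Its size satisfies

$$m\ge K-(H-1)\lfloor\lambda\rfloor\ge\frac{K(H+1)}{2H}.$$

Keeping the terms $i\le2$ in (2) gives $c_m\ge m\big(m+\sqrt{2m(m-1)}\big)\ge2m^2$. Therefore

$$C^{\rm sp}\ge\frac{(H+1)^2}{2H^2}K^2>\frac{17K^2}{16(H-1)}\ge\frac{K^2+H^2/4}{H-1}.$$

The strict inequality reads $9/8>17/16$ for $H=2$ and $8/9>17/32$ for $H=3$. For $H\ge4$ it follows from $1/2>17/48$. The last inequality uses $K\ge2H$. Part (i) completes the proof. □
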